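# Approximation of nonexpansive semigroups by convex gradient flows in a moving frame, with application to split optimization and feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Gradient flows of convex functions are usually regarded as a very special kind of nonexpansive semigroup. We determine exactly which motions of a compact set can be approximated, uniformly for all $t\ge0$ and up to a time-dependent translation, by the gradient flow of one convex function on a larger Hilbert space. Distances must be nonincreasing, and the relative position of any two points must be a uniform limit of paths of finite energy. Consequently every nonexpansive semigroup is approximated in this sense on compact sets: in its own time on bounded intervals, and for all time after the change of time $(1+t)^\theta-1$ with $0<\theta<1/2$. For functions bounded below the range is $0<\theta<1/4$. Both exponents are sharp. We also show that the gradient flow of a Baire-typical convex function on $\mathbb R^{3d+1}$ contains, in every open set, rescaled moving approximate copies of every nonexpansive semigroup on $\mathbb R^d$. As applications, we obtain the sharp exponents $1/2$ for the proximal point algorithm and $1/4$ for the CQ algorithm, where the problems are allowed to have no solution.

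**MSC:** 47H20; 47H05; 47J25; 90C25.

**Key Words:** nonexpansive semigroup; convex gradient flow; split variational inclusion problem; split optimization problem; CQ algorithm.

## 1 Introduction

All Hilbert spaces below are real, and "convex function" means a proper, lower semicontinuous, convex function. Let $C$ be a nonempty closed convex subset of a Hilbert space $H$.

A family $\mathfrak T=\{T(s):s\ge0\}$ of nonexpansive self-mappings of $C$ is a *nonexpansive semigroup* if $T(0)=I$, $T(s+t)=T(s)T(t)$, and every orbit $s\mapsto T(s)x$ is continuous. We write $\mathrm{Fix}(\mathfrak T)$ for its common fixed point set, and $J_\lambda^B=(I+\lambda B)^{-1}$ for the resolvent of a maximal monotone mapping $B$. The *gradient flow* $S_f$ of a convex function $f$ is the nonexpansive semigroup defined by $-u'\in\partial f(u)$.

The *split variational inclusion problem* of Moudafi [1] asks for $x^*$ with $0\in B_1x^*$ and $0\in B_2Ax^*$, where $B_1,B_2$ are maximal monotone and $A$ is bounded and linear. Byrne et al. [2] solved it by iterating

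$$W=J_\lambda^{B_1}\big(I-\gamma A^*(I-J_\lambda^{B_2})A\big),\qquad 0<\gamma<2/\|A\|^2. \tag{1.1}$$

Chang, Zhao, Ma and Wang [3] combined (1.1) with semigroup averages and shrinking projections to find a solution which is also fixed by a semigroup. They obtained split optimization as the special case in which $B_1,B_2$ are subdifferentials.

**Remark 1.1** In [3] a semigroup is called asymptotically nonexpansive if $T(s)^n$ is $k_n$-Lipschitz for all $s$ and $n$, where $k_n\to1$. Since $T(t)=T(t/n)^n$, these are exactly the nonexpansive semigroups.

In [3], as in most of this literature, results pass from monotone inclusions and semigroups to optimization. This raises the converse question: *how special is the dynamics of convex optimization?* Classical results suggest that it is very special. Subdifferentials are cyclically monotone [5] and form a closed class under graph convergence [6]. Bruck [7] proved that the orbits of $S_f$ converge weakly when $f$ has a minimizer, which fails for rotations of the plane.

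In the other direction, Baillon [8] and Bolte and Pauwels [10] constructed convex functions with particular irregular orbits. Durand-Cartagena and Lemenant [9] realized a single sufficiently smooth, strongly self-contracted curve as an orbit. Recently Goujon [11] and Murari, Furuya and Schönlieb [12] approximated a nonexpansive mapping on a compact Euclidean set by composing many *different* elementary nonexpansive mappings. To our knowledge, it has not been determined what the flow of *one* convex function can do to a whole set of initial points over an infinite time interval.

The purpose of this paper is to answer this question up to translation and arbitrarily small error. A *motion* of $D\subset H$ is a family of mappings $F_t:D\to H$, $t\ge0$, with $F_0x=x$ and $t\mapsto F_tx$ continuous. It is *contracting* if every $\|F_tx-F_ty\|$ is nonincreasing in $t$. It is *approximable* by a class of convex functions if, for every $\varepsilon>0$, there are a Hilbert space $X\supset H$, a function $f$ of that class on $X$ with $D\subset\overline{\mathrm{dom}\,f}$, and a mapping $b:[0,\infty)\to X$ such that

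$$\|S_f(t)x-F_tx-b(t)\|\le\varepsilon\qquad\forall x\in D,\ t\ge0. \tag{1.2}$$

The translation $b(t)$, which we call the moving frame, does not depend on $x$.

Our main result, Theorem 3.4, characterizes the approximable motions of a compact set. It treats all convex functions, those bounded below, and, when $\dim H<\infty$, those with a minimizer. Cyclic monotonicity leaves no trace in the answer: apart from contraction, the only restriction concerns the behaviour as $t\to\infty$. Theorems 3.5–3.7 give the consequences for semigroups, and Section 4 transfers the approximation results to iterations of the form (1.1).

The construction starts from Alexander's leapfrog motion [13, 14] and the affine functions in Fitzpatrick's representation of monotone sets [15]. We make the leapfrog spin along a very small circle, so that it becomes a time-dependent gradient motion which stays close to $H$. We then replace time by an additional coordinate without losing convexity.

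## 2 Preliminaries

**Lemma 2.1** ([4, Theorems 3.1 and 3.2]) Let $f$ be a convex function on a Hilbert space $X$, and let $x\in\overline{\mathrm{dom}\,f}$. There is a unique continuous path $u(t)=S_f(t)x$, locally Lipschitz on $(0,\infty)$, with $u(0)=x$ and $-u'\in\partial f(u)$ almost everywhere. Each $S_f(t)$ is nonexpansive. The right derivative $u'(t)$ exists for $t>0$, its norm is nonincreasing, and

$$f(u(s))-f(u(t))=\int_s^t\|u'\|^2,\qquad 0<s<t.$$

Let $\eta\ge0$ be locally integrable. A locally Lipschitz path $U:[0,\infty)\to\mathrm{dom}\,f$ is called an *$\eta$-trajectory* of $f$ if, for almost every $t$,

$$f(Z)\ge f(U(t))-\langle U'(t),Z-U(t)\rangle-\eta(t)\qquad\forall Z\in X. \tag{2.1}$$

The next two lemmas are versions of known error estimates [16, 17]. We include their short proofs.

**Lemma 2.2** If $U$ is an $\eta$-trajectory of $f$, then $\|S_f(t)U(0)-U(t)\|^2\le2\int_0^t\eta$.

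**Proof** Let $u(t)=S_f(t)U(0)$. Put $Z=u(t)$ in (2.1) and add $f(U)\ge f(u)-\langle u',U-u\rangle$. This gives $\langle u'-U',u-U\rangle\le\eta$. Now integrate. ∎

**Lemma 2.3** Let $G_0\in\partial f(x)$ and $\lambda>0$, and let $f_\lambda=\min_Z\{f(Z)+\|\cdot-Z\|^2/(2\lambda)\}$ be the Moreau envelope. Then, for all $k\ge0$ and $t\ge0$,

$$\|(J_\lambda^{\partial f})^kx-S_f(k\lambda)x\|\le\lambda\|G_0\|,\qquad \|S_{f_\lambda}(t)x-S_f(t)x\|\le2\lambda\|G_0\|.$$

**Proof** Put $x_k=(J_\lambda^{\partial f})^kx$ and $G_k=(x_{k-1}-x_k)/\lambda$ for $k\ge1$. Then

$$G_k\in\partial f(x_k),\qquad G_k=\nabla f_\lambda(x_{k-1}),\qquad f_\lambda(x_{k-1})=f(x_k)+\tfrac\lambda2\|G_k\|^2.$$

Let $U$ be the polygonal path with $U(k\lambda)=x_k$. On the segment $[x_{k-1},x_k]$, the gap between $f$ and its supporting affine function of slope $G_k$ is largest at $x_{k-1}$. There it is at most

$$\lambda\langle G_{k-1}-G_k,G_k\rangle\le\tfrac\lambda2(\|G_{k-1}\|^2-\|G_k\|^2).$$

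The corresponding gap for $f_\lambda$ is largest at $x_k$, where it equals

$$f(x_{k+1})-f(x_k)+\tfrac\lambda2(\|G_{k+1}\|^2+\|G_k\|^2)\le\tfrac\lambda2(\|G_k\|^2-\|G_{k+1}\|^2).$$

Thus, for each of $f$ and $f_\lambda$, the path $U$ is an $\eta$-trajectory with $\int_0^\infty\eta\le\lambda^2\|G_0\|^2/2$. Apply Lemma 2.2. ∎

## 3 Main Results

In this section we use the following notation.

(i) $K=H^3\oplus\mathbb R$. We identify $H$ with the first summand, and $e=(0,0,0,1)$.

(ii) For $a\in\mathbb R^3$ and $x\in H$, $a\otimes x=(a_1x,a_2x,a_3x)$. Thus $\langle a\otimes x,\bar a\otimes\bar x\rangle=(a\cdot\bar a)\langle x,\bar x\rangle$.

(iii) $\nu\in\{0,\frac12\}$ and $\rho(t)=(1+t)^\nu$. A path in $H$ is *$\nu$-slow* if it is a uniform limit on $[0,\infty)$ of locally absolutely continuous paths $\xi$ with $\int_0^\infty\rho\|\xi'\|^2<\infty$.

In Lemma 3.1 and Theorem 3.2 we are given a nonempty set $D\subset H$ and mappings $F_j:D\to H$, $j=0,1,\dots$, such that

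$$F_0x=x,\qquad\|F_jx\|\le R,\qquad\|F_jx-F_j\bar x\|\le\|F_{j-1}x-F_{j-1}\bar x\|. \tag{3.1}$$

We are also given times $0=t_0<t_1<\cdots$. With $I_j=[t_{j-1},t_j]$ and $\Delta_j=t_j-t_{j-1}$, we assume

$$\sum_{j\ge1}\frac{\rho(t_j)}{\Delta_j}<\infty. \tag{3.2}$$

**Lemma 3.1** Let $\varepsilon>0$. There are points $y(t,x)\in H^3$ with $\|y(t,x)\|\le2R$, and affine functions $\ell_{t,x}$ on $H^3$ with gradient $-\partial_ty(t,x)$, both smooth in $t$, which satisfy the following for all $x,\bar x\in D$.

(a) $y(t_j,x)=F_jx$ and $\ell_{t_j,x}=0$. For $t\in I_j$,
$$\|y(t,x)-F_jx\|\le\varepsilon+\|F_{j-1}x-F_jx\|.$$

(b) $\ell_{t,x}(y(t,\bar x))\le\ell_{t,\bar x}(y(t,\bar x))$.

(c) There is a constant $c_0>0$, independent of $j$ and $x$, such that for $t\in I_j$ and $\|Y\|\le2R$,
$$\|\partial_ty(t,x)\|+|\ell_{t,x}(Y)|\le c_0/\Delta_j,\qquad|\partial_t\ell_{t,x}(Y)|\le c_0/\Delta_j^2.$$

**Proof** Fix a positive integer $N\ge R/\varepsilon$. On the unit sphere of $\mathbb R^3$ take a circle of length $\pi/(2N)$ through $e_1=(1,0,0)$. Let $\alpha(\sigma)$ be its periodic arclength parametrization with $\alpha(0)=e_1$, and put

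$$\beta(\sigma)=\cos(2\sigma)\,\alpha(\sigma)-\sin(2\sigma)\,\alpha'(\sigma),\qquad0\le\sigma\le\pi/2.$$

Then $|\alpha-e_1|\le1/N$, $\beta(0)=e_1$ and $\alpha(\pi/2)=-\beta(\pi/2)=e_1$. Since $\alpha,\alpha'$ are orthonormal, we have $|\beta|=1$, $\alpha\cdot\beta=\cos2\sigma$ and $\alpha'\cdot\beta=-\sin2\sigma$. Differentiation gives

$$\alpha'\cdot\alpha=\beta'\cdot\beta=0,\qquad\alpha'\cdot\beta=\alpha\cdot\beta'=-\sin2\sigma. \tag{3.3}$$

Choose a smooth nondecreasing function $\chi$ on $[0,1]$, equal to $0$ near $0$ and to $\pi/2$ near $1$. For $t\in I_j$ put

$$\sigma=\chi\Big(\frac{t-t_{j-1}}{\Delta_j}\Big),\quad\mu=\frac{d\sigma}{dt}\sin2\sigma\ge0,\quad p=\frac{F_{j-1}x+F_jx}2,\quad q=\frac{F_{j-1}x-F_jx}2,$$

and define

$$y(t,x)=\alpha(\sigma)\otimes p+\beta(\sigma)\otimes q,\qquad\ell_{t,x}(Y)=-\langle\partial_ty(t,x),Y\rangle-\mu\langle p,q\rangle.$$

Near each $t_j$ we have $y=F_jx$ and $\ell=0$, so the pieces join smoothly. Also $\|p\|,\|q\|\le R$, and
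$$y-F_jx=(\alpha-e_1)\otimes p+(\beta+e_1)\otimes q.$$
This proves (a) and the bound on $\|y\|$.

Let $\bar p,\bar q$ correspond to $\bar x$. By (3.3),

$$\ell_{t,x}(y(t,\bar x))=\mu\big(\langle p,\bar q\rangle+\langle q,\bar p\rangle-\langle p,q\rangle\big)=\mu\langle\bar p,\bar q\rangle-\mu\langle p-\bar p,q-\bar q\rangle.$$

This proves (b), because (3.1) gives

$$4\langle p-\bar p,q-\bar q\rangle=\|F_{j-1}x-F_{j-1}\bar x\|^2-\|F_jx-F_j\bar x\|^2\ge0.$$

Finally, $\alpha,\beta,\chi$ are fixed smooth functions, and each derivative in $t$ produces a factor $1/\Delta_j$. This proves (c). ∎

**Theorem 3.2** Assume (3.1) and (3.2), and let $\varepsilon>0$. There are a Lipschitz convex function $f$ on $K$ and a real function $z$ such that, for all $x\in D$, $j\ge1$ and $t\in I_j$,

$$\begin{aligned}\|S_f(t_j)x-F_jx-z(t_j)e\|&\le\varepsilon,\\ \|S_f(t)x-F_jx-z(t)e\|&\le\varepsilon+\|F_{j-1}x-F_jx\|.\end{aligned} \tag{3.4}$$

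Moreover, each of the following can be arranged separately.

(a) If $\nu=0$, there is a constant $c_1$ such that for every $M\ge1$ one can take $f+M\langle e,\cdot\rangle$ to be $c_1$-Lipschitz, with $|z(t)-Mt|\le c_1t/M$.

(b) If $\nu=\frac12$, one can take $f\ge0$.

(c) If $\nu=0$ and the sequence $(F_j)$ is eventually constant, one can take $f$ with a minimizer.

**Proof** Apply Lemma 3.1 with $\varepsilon/2$, and put $w=c_0/\Delta_j^2$ on $[t_{j-1},t_j)$. By (3.2), $\int_0^\infty\rho w<\infty$. Choose $\delta\in(0,1]$ with $16\delta\int_0^\infty\rho w\le\varepsilon^2$, and put $h=\delta\rho$. The proof has three steps.

**Step 1.** We choose the speed of the frame.

We need a nonnegative, nonincreasing, locally Lipschitz function $m$ such that $z(t)=\int_0^tm$ satisfies, for almost every $r$,

$$|m'(r)|\,|z(s)-z(r)|\ge w(r)\qquad\text{whenever } s\ge0,\ |s-r|\ge h(r). \tag{3.5}$$

If $\nu=0$, take any $M\ge1$ and

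$$m(t)=M+\frac1{\delta M}\int_t^\infty w. \tag{3.6}$$

Then (3.5) holds because $|z(s)-z(r)|\ge M\delta$.

If $\nu=\frac12$, take

$$n(t)=\Big(2\int_t^\infty\frac wh\Big)^{1/2},\qquad m(t)=n(t)+n\Big(\frac{\max\{t-1,0\}}2\Big).$$

Here $|m'|\ge|n'|=w/(hn)$, and $m\ge n(r)$ on $[0,2r+1]$. Since $h(r)\le1+r$, we get $|z(s)-z(r)|\ge h(r)n(r)$ whenever $|s-r|\ge h(r)$. This proves (3.5). Moreover,

$$\int_0^\infty n^2=2\int_0^\infty\frac{r\,w(r)}{h(r)}\,dr\le\frac2\delta\int_0^\infty\rho w<\infty,$$

so in this case $m$ is square integrable and tends to $0$.

**Step 2.** We construct $f$ and prove (3.4).

Let $\psi$ be a primitive of $-m^2$. When $\nu=\frac12$ we take $\psi(t)=\int_t^\infty m^2$. For $(Y,\zeta)\in K$ define

$$\Lambda_{t,x}(Y,\zeta)=\ell_{t,x}(Y)+\psi(t)-m(t)(\zeta-z(t)),\qquad f=\sup_{t\ge0,\ x\in D}\Lambda_{t,x},$$

and put $U(t,x)=(y(t,x),z(t))$. The gradient of $\Lambda_{t,x}$ is $-\partial_tU(t,x)$, and these gradients are uniformly bounded.

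Fix $s\ge0$ and $\bar x\in D$, and write $\bar U=U(s,\bar x)$. For almost every $r$,

$$\partial_r\Lambda_{r,x}(\bar U)=\partial_r\ell_{r,x}(y(s,\bar x))+|m'(r)|\,(z(s)-z(r)).$$

By Lemma 3.1(b), $\Lambda_{s,x}(\bar U)\le\Lambda_{s,\bar x}(\bar U)$. Hence, whether $t>s$ or $t<s$, Lemma 3.1(c) and (3.5) give

$$\begin{aligned}\Lambda_{t,x}(\bar U)-\Lambda_{s,\bar x}(\bar U)&\le\int_{\min\{s,t\}}^{\max\{s,t\}}\big(w(r)-|m'(r)|\,|z(s)-z(r)|\big)\,dr\\&\le\eta(s):=\int_{\{r\ge0:\ |s-r|<h(r)\}}w(r)\,dr.\end{aligned}$$

Therefore

$$0\le f(\bar U)-\Lambda_{s,\bar x}(\bar U)\le\eta(s)\le\int_0^\infty w. \tag{3.7}$$

In particular $f$ is finite at one point, so it is a Lipschitz convex function on $K$. For every $Z\in K$, (3.7) yields

$$f(Z)\ge\Lambda_{s,\bar x}(Z)\ge f(\bar U)-\langle\partial_sU(s,\bar x),Z-\bar U\rangle-\eta(s).$$

Thus $U(\cdot,\bar x)$ is an $\eta$-trajectory of $f$ starting at $\bar x$. By Fubini's theorem,

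$$\int_0^\infty\eta\le2\delta\int_0^\infty\rho w\le\varepsilon^2/8. \tag{3.8}$$

Lemma 2.2 gives $\|S_f(t)\bar x-U(t,\bar x)\|\le\varepsilon/2$ for all $t$. Together with Lemma 3.1(a), this proves (3.4).

**Step 3.** We verify the additional assertions.

Assertion (a) follows from (3.6), since $y$, $w$ and $\delta$ do not depend on $M$.

In case (b), $f(Y,\zeta)\ge\Lambda_{t_j,x}(Y,\zeta)\ge-m(t_j)\zeta\to0$ as $j\to\infty$.

For (c), suppose that $F_j=F_k$ for $j\ge k$. For $t\ge t_k$ redefine $y(t,x)=F_kx$, $\ell_{t,x}=0$ and $w(t)=0$. Use (3.6) on $[0,t_k+1]$, let $m$ decrease linearly to $0$ on $[t_k+1,t_k+2]$, and put $m=0$ afterwards. Then (3.5) and Step 2 remain valid. For $s>t_k+2$ the function $\Lambda_{s,x}$ is constant and $\eta(s)=0$. By (3.7), $U(s,x)$ minimizes $f$. ∎

The converse direction rests on the following estimate. It holds even if the two orbits escape to infinity.

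**Lemma 3.3** Let $u,v$ be two orbits of $S_f$. Then $\int_1^\infty\|u'-v'\|^2<\infty$. If $f$ is bounded below, then $\int_1^\infty\sqrt t\,\|u'-v'\|^2\,dt<\infty$.

**Proof** The functions $\omega=\|u-v\|^2$ and $E=\|u'\|^2+\|v'\|^2$ are nonincreasing. Let $h>0$. For almost every $t$, the subgradient inequality and Lemma 2.1 give

$$\begin{aligned}0&\le f(v(t+h))-f(u(t))+\langle u'(t),v(t+h)-u(t)\rangle\\&=f(v(t))-f(u(t))+\langle u'(t),v(t)-u(t)\rangle\\&\quad+\frac12\int_0^h\big(\|u'(t)\|^2-\|v'(t+r)\|^2-\|u'(t)-v'(t+r)\|^2\big)\,dr.\end{aligned}$$

Add the same inequality with $u,v$ exchanged, and integrate over $[a,b]\subset(0,\infty)$. Since $\int_a^b(E(t)-E(t+r))\,dt\le rE(a)$, we obtain

$$\int_a^b\!\!\int_0^h\big(\|u'(t)-v'(t+r)\|^2+\|v'(t)-u'(t+r)\|^2\big)\,dr\,dt\le\omega(a)-\omega(b)+\tfrac12h^2E(a).$$

Applied to the pair $v,v$, this also gives

$$2\int_a^b\!\!\int_0^h\|v'(t)-v'(t+r)\|^2\,dr\,dt\le h^2E(a).$$

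Now $\|u'(t)-v'(t)\|^2\le2\|u'(t)-v'(t+r)\|^2+2\|v'(t)-v'(t+r)\|^2$. Hence

$$\int_a^b\|u'-v'\|^2\le\frac2h\big(\omega(a)-\omega(b)\big)+2hE(a). \tag{3.9}$$

Taking $a=h=1$ and $b\to\infty$ proves the first assertion.

If $f$ is bounded below, then $\int_1^\infty E<\infty$, so $\sum_j2^jE(2^j)<\infty$. In (3.9) take $a=2^j$, $b=2^{j+1}$ and $h=2^{j/2}$. Multiplying by $2^{j/2}$ and summing proves the second assertion. ∎

**Theorem 3.4** Let $F$ be a motion of a nonempty compact set $D\subset H$.

(a) $F$ is approximable by convex functions if and only if it is contracting and every path $t\mapsto F_tx-F_ty$ is $0$-slow.

(b) $F$ is approximable by convex functions bounded below if and only if it is contracting and every such path is $\frac12$-slow.

(c) If $\dim H<\infty$, then $F$ is approximable by convex functions with a minimizer if and only if it is contracting and every such path has a limit as $t\to\infty$.

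In each case one can take $X=K$, and $f$ Lipschitz with Lipschitz gradient. In (a) and (b), if the paths $t\mapsto F_tx$ are themselves bounded and $\nu$-slow, with $\nu=0$ and $\nu=\frac12$ respectively, one can take $b(t)=z(t)e$.

**Proof** **Step 1.** The conditions are necessary.

Suppose that (1.2) holds, and let $u,v$ be the orbits of $x,y\in D$. Then

$$\|u(t)-v(t)-(F_tx-F_ty)\|\le2\varepsilon\qquad\forall t\ge0.$$

Since $\|u-v\|$ is nonincreasing and $\varepsilon$ is arbitrary, $F$ is contracting.

The orthogonal projection $P_H(u-v)$ also stays within $2\varepsilon$ of $F_tx-F_ty$. On $[0,1]$ it can be uniformly approximated by polygonal paths with the same endpoints, and on $[1,\infty)$ Lemma 3.3 applies. This proves necessity in (a) and (b). In (c), $u$ and $v$ converge weakly by Bruck's theorem [7], so $P_H(u-v)$ converges. A uniform limit of convergent paths is convergent.

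**Step 2.** The conditions in (a) and (b) are sufficient.

Fix $x_0\in D$. Replacing $F_tx$ by $F_tx-F_tx_0+x_0$ only changes $b$. We may therefore assume that the paths $t\mapsto F_tx$ are themselves bounded and $\nu$-slow. They are then uniformly bounded, because $F$ is contracting.

Take an $\varepsilon$-net $x_1,\dots,x_k$ of $D$, and paths $\xi_i$ with $\|\xi_i(t)-F_tx_i\|\le\varepsilon$ and $\int_0^\infty\rho\|\xi_i'\|^2<\infty$. Put

$$\phi(t)=\frac\varepsilon{1+t}+\sum_{i=1}^k\|\xi_i'(t)\|.$$

Then $\int_0^\infty\phi=\infty$ and $\int_0^\infty\rho\phi^2<\infty$. Define $t_j$ by $\int_0^{t_j}\phi=j\varepsilon$. The first term of $\phi$ gives $1+t_j\le3(1+t_{j-1})$, so $\rho(t_j)\le2\rho(t_{j-1})$. By the Cauchy–Schwarz inequality,

$$\frac{\rho(t_j)}{\Delta_j}\le\frac2{\varepsilon^2}\int_{I_j}\rho\phi^2.$$

Hence (3.2) holds.

For $s,t\in I_j$ we have $\|\xi_i(t)-\xi_i(s)\|\le\varepsilon$. Since $F$ is contracting, it follows that $\|F_tx-F_sx\|\le5\varepsilon$ for every $x\in D$. Theorem 3.2, applied to the mappings $F_{t_j}$, now gives

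$$\|S_f(t)x-F_tx-z(t)e\|\le11\varepsilon\qquad\forall x\in D,\ t\ge0,$$

with $f\ge0$ when $\nu=\frac12$.

**Step 3.** We treat (c) and the smoothness of $f$.

After the same recentering, every path $F_tx$ converges. A finite net shows that there is $t^*$ with $\|F_tx-F_{t^*}x\|\le\varepsilon$ for all $t\ge t^*$ and $x\in D$. The paths of the stopped motion $F_{\min\{t,t^*\}}$ are bounded and $0$-slow. Apply Step 2 to this motion, using Theorem 3.2(c).

Finally, Lemma 2.3 allows us in every case to replace $f$ by $f_\lambda$ with small $\lambda$. This function is Lipschitz, has a Lipschitz gradient, and has the same infimum and minimizers as $f$. ∎

We now turn to semigroups. A *clock* is a nondecreasing Lipschitz function $\tau$ on $[0,\infty)$ with $\tau(0)=0$.

**Theorem 3.5** Let $\tau$ be a clock such that

$$\int_0^\infty(1+t)^\nu\,\tau'(t)^2\,dt<\infty. \tag{3.10}$$

For every nonexpansive semigroup $\mathfrak T$ on $C$ and every nonempty compact $D\subset C$, the motion $F_t=T(\tau(t))$ is approximable by convex functions on $K$. These can be taken bounded below if $\nu=\frac12$. If $\mathrm{Fix}(\mathfrak T)\ne\emptyset$, one can take $b(t)=z(t)e$.

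For concave clocks, (3.10) is also necessary, already for the rotation group of the plane. In particular, the clock $(1+t)^\theta-1$, $0<\theta\le1$, works for all nonexpansive semigroups if and only if $\theta<\frac12$. With functions bounded below, it works if and only if $\theta<\frac14$.

**Proof** We have $\|T(s+r)x-T(s)x\|\le\|T(r)x-x\|$. Hence the paths $s\mapsto\frac1h\int_s^{s+h}T(r)x\,dr$ are Lipschitz and converge uniformly to the orbit as $h\to0$. By (3.10), $t\mapsto T(\tau(t))x$ is $\nu$-slow. It is bounded if there is a common fixed point. So Theorem 3.4 applies.

Conversely, let $T(s)x=\exp(is)x$ on $\mathbb C=\mathbb R^2$, and let $D=\{0,1\}$. If the motion is approximable, there is a path $\xi$ with

$$\int_0^\infty\rho\|\xi'\|^2<\infty,\qquad\|\xi(t)-\exp(i\tau(t))\|\le\tfrac12. \tag{3.11}$$

Let $\tau$ be concave. If it is bounded, then $\tau'(t)=O(1/t)$ and (3.10) holds. Otherwise define $s_j$ by $\tau(s_j)=j\pi$. Since $\|\xi(s_j)-\xi(s_{j-1})\|\ge1$, the Cauchy–Schwarz inequality gives

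$$\sum_j\frac{\rho(s_{j-1})}{s_j-s_{j-1}}<\infty.$$

For almost every $t\in[s_j,s_{j+1}]$, concavity gives $\tau'(t)\le2\pi/(t-s_{j-1})$. The points of this interval with $1+t\le2(1+s_{j-1})$ therefore contribute at most $4\pi^2\rho(s_{j-1})/(s_j-s_{j-1})$ to (3.10). At the remaining points $\tau'(t)\le4\pi/(1+t)$, so their total contribution is finite as well. ∎

**Remark** Even without concavity, each increase of $\tau$ by $\pi$ in (3.11) forces $\xi$ to travel a distance at least $1$. Hence, for $t>a$,

$$\tau(t)-\tau(a)\le\pi+\pi\Big(\int_a^\infty\rho\|\xi'\|^2\Big)^{1/2}\Big(\int_0^t\frac1\rho\Big)^{1/2}.$$

Since $a$ can be taken arbitrarily large,

$$\tau(t)=o\big(t^{(1-\nu)/2}\big). \tag{3.12}$$

On bounded intervals no change of time is needed, and the frame can move with constant velocity.

**Theorem 3.6** Let $\mathfrak T$ be a nonexpansive semigroup on $C$, let $D\subset C$ be nonempty and compact, and let $t^*,\varepsilon>0$. There is $c_1$ such that for every sufficiently large $M$ there is a convex function $\Phi_M$ on $K$, with $\Phi_M+M\langle e,\cdot\rangle$ being $c_1$-Lipschitz, for which

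$$\|S_{\Phi_M}(t)x-T(t)x-Mte\|<\varepsilon\qquad\forall x\in D,\ 0\le t\le t^*.$$

If $\dim H=\infty$, there are also a Lipschitz convex function $f$ on $H$ itself and a vector $v\in H$ such that $\|S_f(t)x-T(t)x-tv\|<3\varepsilon$ for the same $x$ and $t$.

**Proof** Apply Step 2 of Theorem 3.4 to $T(\min\{t,t^*\})$, using Theorem 3.2(a). The additional error $c_1t^*/M$ tends to $0$ as $M\to\infty$.

Now let $\dim H=\infty$. The compact set $\{T(t)x:x\in D,\ t\le t^*\}$ lies within $\varepsilon/2$ of a finite-dimensional subspace $H_0$. Choose a surjective linear isometry $V:K\to H$ which fixes $H_0$ pointwise. It moves each point of that compact set by at most $\varepsilon$. Take $f=\Phi_M\circ V^{-1}$ and $v=MVe$. ∎

A fast moving frame is what one obtains by magnifying a small neighbourhood of a moving point. The phenomenon therefore also occurs inside bounded regions, and it is typical there. Let $\mathcal C$ be the completely metrizable space of finite convex functions on $K=\mathbb R^{3d+1}$, with the topology of locally uniform convergence.

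**Theorem 3.7** Every $f$ in a dense $G_\delta$ subset of $\mathcal C$ has the following property. For every nonempty open $O\subset K$, every nonexpansive semigroup $\mathfrak T$ on $\mathbb R^d$ and every $\varepsilon>0$, there are $a\in O$, numbers $r,\lambda,M>0$ and an orthogonal mapping $V$ of $K$ such that, for $\|x\|\le1/\varepsilon$ and $0\le t\le1/\varepsilon$, the point $S_f(\lambda t)(a+rVx)$ lies in $O$ and

$$\big\|S_f(\lambda t)(a+rVx)-a-rV\big(T(t)x+Mte\big)\big\|<r\varepsilon. \tag{3.13}$$

**Proof** The semigroups form a separable space under locally uniform convergence in $(t,x)$. It is thus enough to consider countably many triples $(O,\mathfrak T,\varepsilon)$. By Baire's theorem, it remains to show that the set $\mathcal G$ of functions which have the property for one fixed triple is open and dense.

**Step 1.** $\mathcal G$ is open. If $u,v$ are orbits of $f,g\in\mathcal C$, the subgradient inequalities give

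$$\tfrac12\big(\|u-v\|^2\big)'\le(f-g)(v)-(f-g)(u).$$

Apply this to orbits with the same initial point, as long as $\|u-v\|\le1$. It shows that $S_g(t)Z\to S_f(t)Z$ as $g\to f$, uniformly for bounded $t$ and $Z$. The conditions in the theorem are open conditions on a compact set of pairs $(t,x)$, so they persist.

**Step 2.** $\mathcal G$ is dense. Let $f_0\in\mathcal C$ and $a\in O$. After adding a small linear function, we may assume that $\partial f_0(a)$ contains some $G\ne0$. Choose $V$ with $Ve=-G/\|G\|$. Take $\Phi_M$ from Theorem 3.6, for the ball of radius $1/\varepsilon$ and $t^*=1/\varepsilon$, normalized by $\Phi_M(0)=0$. For $r,\kappa>0$ put

$$g(Z)=f_0(a)+\frac{r\|G\|}M\,\Phi_M\Big(\frac{V^{-1}(Z-a)}r\Big),\qquad f=\max\{f_0-\kappa,\ g\}.$$

Independently of $r$,

$$|g(Z)-f_0(a)-\langle G,Z-a\rangle|\le\frac{c_1\|G\|}M\|Z-a\|.$$

Hence $f_0-\kappa\le f\le f_0+c_1\|G\|\,\|\cdot-a\|/M$, so $f$ is as close to $f_0$ as we wish for small $\kappa$ and large $M$. Fix such $\kappa$ and $M$. Then $f=g$ on an open ball $O'\subset O$ about $a$ which does not depend on $r$.

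With $\lambda=rM/\|G\|$ we have

$$S_g(\lambda t)(a+rVx)=a+rVS_{\Phi_M}(t)x.$$

For small $r$ these points lie in $O'$ whenever $\|x\|,t\le1/\varepsilon$. They therefore form orbits of $f$, and (3.13) follows. ∎

**Remark** The approximating functions in Theorem 3.5 cannot in general have minimizers, by Theorem 3.4(c). We do not claim that $3d+1$ is the least possible dimension, and we do not have an analogue of Theorem 3.4(c) for $\dim H=\infty$.

## 4 Applications

### 4.1 Applications to split optimization problems

Take $B_1=\partial f$ and $B_2=0$ in (1.1). Then $W=J_\lambda^{\partial f}$ is the proximal point algorithm, the simplest iteration for a split optimization problem. It already reproduces the general one.

**Theorem 4.1** Let $\varepsilon>0$.

(a) Let $\mathfrak T$ be a nonexpansive semigroup on $C$ with $\mathrm{Fix}(\mathfrak T)\ne\emptyset$, let $D\subset C$ be nonempty and compact, and let $0<\theta<\frac12$. There are a Lipschitz convex function $f$ on $K$ and a real function $z$ such that, for all sufficiently small $\lambda>0$,

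$$\big\|(J_\lambda^{\partial f})^kx-T\big((1+k\lambda)^\theta-1\big)x-z(k\lambda)e\big\|\le\varepsilon\qquad\forall x\in D,\ k\ge0.$$

This is false in general for $\frac12\le\theta<1$.

(b) Let $T_1,T_2,\dots$ be nonexpansive self-mappings of $H$ with a common fixed point, and let $D\subset H$ be nonempty and bounded. Let $0=t_0<t_1<\cdots$ be integers with $\sum_n(t_n-t_{n-1})^{-1}<\infty$. There are a Lipschitz convex function $f$ on $K$, an integer $N\ge1$ and numbers $z_n$ such that

$$\|(J_{1/N}^{\partial f})^{Nt_n}x-T_n\cdots T_1x-z_ne\|\le\varepsilon\qquad\forall x\in D,\ n\ge1.$$

**Proof** For the existence assertions, combine Lemma 2.3 with Theorem 3.5 in (a), and with Theorem 3.2 for $F_n=T_n\cdots T_1$ in (b).

Resolvents are firmly nonexpansive, so any two proximal point sequences satisfy

$$\sum_k\|(x_k-y_k)-(x_{k+1}-y_{k+1})\|^2\le\|x_0-y_0\|^2.$$

Suppose that the estimate in (a) holds for the rotation group, with $D=\{0,1\}$, $\varepsilon=\frac18$ and a small $\lambda$. The polygonal interpolation of $x_k-y_k$ then satisfies (3.11) with $\nu=0$. By (3.12), $\theta<\frac12$. ∎

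Part (b) applies to the iteration (1.1) for every split variational inclusion problem which has a solution, since $W$ is nonexpansive [3, Lemma 3.1]. Thus its whole run, from all starting points in a bounded set, can be read off within $\varepsilon$ from the proximal point algorithm of one convex function.

### 4.2 Applications to split feasibility problems

Given nonempty closed convex sets $C_1\subset H_1$ and $Q\subset H_2$, the split feasibility problem [18] asks for $x\in C_1$ with $Ax\in Q$. In this case (1.1) is the operator of Byrne's CQ algorithm [19],

$$W=P_{C_1}\big(I-\gamma A^*(I-P_Q)A\big). \tag{4.1}$$

We allow the problem to be inconsistent.

**Theorem 4.2** (a) Let $\mathfrak T$ and $D$ be as in Theorem 4.1(a), and let $0<\theta<\frac14$ and $\varepsilon>0$. Take $C_1=H_1=K$, $H_2=K\oplus\mathbb R$, $AZ=(Z,0)$ and $\gamma=1$. There are a closed convex set $Q$, numbers $z_k$, and times $0=s_0<s_1<\cdots$ such that $s_{k+1}-s_k\to0$, the ratio $s_k/k^\theta$ has a finite positive limit, and

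$$\|W^kx-T(s_k)x-z_ke\|\le\varepsilon\qquad\forall x\in D,\ k\ge0.$$

(b) Let $W$ be any operator (4.1) with $0<\gamma<2/\|A\|^2$ on a space $H_1\supset\mathbb C$. Suppose that $s_k$ is nondecreasing, $s_{k+1}-s_k\to0$, and for some $x,y$,

$$\|W^kx-W^ky-\exp(is_k)\|\le\tfrac14\qquad\forall k.$$

Then $s_k=o(k^{1/4})$. Hence (a) is false in general for $\theta\ge\frac14$.

**Proof** (a) Let $\tau(t)=(1+t)^\theta-1$. We use the construction behind Theorem 3.5 with $\nu=\frac12$, without the final smoothing. It gives a Lipschitz convex $f\ge0$ and $\eta$-trajectories $U(\cdot,x)$ starting at $x$, for which we may assume

$$\|U(t,x)-T(\tau(t))x-z(t)e\|\le\varepsilon/3,\qquad\int_0^\infty\eta\le\varepsilon^2/36.$$

By (3.7) and Lemma 3.1(c),

$$|f(U(t,x))-\psi(t)|\le c_0/\Delta_j+\eta(t),\qquad t\in I_j.$$

The right side is square integrable on $[0,\infty)$ and does not depend on $x$.

For $\kappa>0$ consider the convex function $g=f+\frac\kappa2f^2$. For every $t$,

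$$g=(1+\kappa\psi(t))f-\tfrac\kappa2\psi(t)^2+\tfrac\kappa2(f-\psi(t))^2.$$

So (2.1) gives, for all $Z\in K$,

$$g(Z)-g(U)\ge-(1+\kappa\psi)\big(\langle\partial_tU,Z-U\rangle+\eta\big)-\tfrac\kappa2(f(U)-\psi)^2.$$

Let $\vartheta$ solve $\vartheta'=1+\kappa\psi(\vartheta)$ with $\vartheta(0)=0$. Then $s\mapsto U(\vartheta(s),x)$ is an $\tilde\eta$-trajectory of $g$, where for small $\kappa$

$$\int_0^\infty\tilde\eta\le\int_0^\infty\Big(\eta+\frac\kappa2(f(U)-\psi)^2\Big)\,dt\le\varepsilon^2/18.$$

By Lemmas 2.2 and 2.3, for small $\lambda$,

$$\|(J_\lambda^{\partial g})^kx-U(\vartheta(k\lambda),x)\|\le2\varepsilon/3\qquad\forall x\in D,\ k\ge0.$$

Let $Q$ be the epigraph of the positive convex function $\sqrt{\lambda/\kappa}\,(1+\kappa f)$. The first component of $P_Q(Z,0)$ is the point $Y$ which minimizes

$$\|Y-Z\|^2+\frac\lambda\kappa(1+\kappa f(Y))^2=\|Y-Z\|^2+2\lambda g(Y)+\frac\lambda\kappa.$$

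Hence $W=A^*P_QA=J_\lambda^{\partial g}$. Put $s_k=\tau(\vartheta(k\lambda))$ and $z_k=z(\vartheta(k\lambda))$. Since $\psi\to0$, we have $\vartheta'\to1$. Therefore $s_k/k^\theta\to\lambda^\theta$ and $s_{k+1}-s_k\to0$.

(b) Let $f=\frac12\mathrm{dist}(A\,\cdot,Q)^2$ on $C_1$, and $f=+\infty$ elsewhere. The smooth part has gradient $A^*(I-P_Q)A$, with Lipschitz constant $L=\|A\|^2$. Put $x_k=W^kx$ and $d_k=x_k-x_{k+1}$. The projection inequality, convexity and the descent lemma give

$$f(Z)\ge f(x_{k+1})+\frac1\gamma\langle d_k,Z-x_{k+1}\rangle-\frac L2\|d_k\|^2\qquad\forall Z. \tag{4.2}$$

For $k\ge1$, the choice $Z=x_k$ shows that $f(x_k)$ is nonincreasing and that $\sum_k\|d_k\|^2<\infty$. By (4.2) and convexity, the polygonal path with $U(k\gamma)=x_k$ satisfies (2.1) on $[k\gamma,(k+1)\gamma]$ with

$$\eta=f(x_k)-f(x_{k+1})+\tfrac L2\|d_k\|^2.$$

These errors are summable. Start the flow $S_f$ at $x_{k_0}$, with $k_0$ large. By Lemma 2.2, its orbit $u$ stays within $\frac1{16}$ of the rest of the polygonal path. Obtain an orbit $v$ from $W^ky$ in the same way.

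Let $\tau$ be the piecewise linear function with $\tau(k\gamma)=s_{k_0+k}$. Since $s_{k+1}-s_k\to0$, for large $k_0$ we have

$$\|u(t)-v(t)-\exp(i\tau(t))\|\le\tfrac12\qquad\forall t\ge0.$$

As $f\ge0$, Lemma 3.3 and the argument for (3.12) give $\tau(t)=o(t^{1/4})$. ∎

In (a), $W$ is the method of alternating projections between one convex set and one hyperplane.
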